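# Near-optimal solutions for all k with linear recourse for the k-means problem with penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the number of centers in the $k$-means problem with penalties grows from $1$ to $K$, and that the solution must be within a factor $1+\varepsilon$ of optimal at every stage. We show that the total number of centers that must be opened along the way is, in the worst case,
$$\Theta\big(K\cdot\min\{K,\ \varepsilon^{-1}\log\varepsilon^{-1}\}\big).$$
The upper bound is independent of the number of points, the dimension, the distances and the penalties. One sequence of solutions attains it for all $K$ simultaneously, in any metric space. For constants $\rho$ and $\varepsilon$, the proof converts any $\rho$-approximation algorithm into one that computes $(1+\varepsilon)\rho$-approximate solutions for all $k$, with a constant number of openings per step on average. The lower bound, including its logarithmic factor, holds in Euclidean space with unrestricted centers.

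**Keywords:** $k$-means problem with penalties; incremental clustering; recourse; approximation algorithm

## 1. Introduction

In many uses of clustering, the number of centers is not fixed in advance. A budget for facilities grows over time, or the same data is examined at several resolutions. One then needs a good solution for every $k$, and would like successive solutions to share most of their centers.

For a single value of $k$, the $k$-means problem has been studied extensively. Local search gives the ratio $9+\varepsilon$ (Kanungo et al., 2004), the primal-dual method gives $6.357+\varepsilon$ (Ahmadian et al., 2017), and dual fitting gives $3+\ln 2+\varepsilon$ (Anand et al., 2026). In the version with penalties, a client $j$ may be left unserved at a price $p_j$. For this version, Zhang et al. (2019) obtained $25+\varepsilon$ and Feng et al. (2019) obtained $19.849+\varepsilon$. Ren et al. (2022) reached $6.357+\varepsilon$ in quasi-polynomial time.

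Following Ahmadian et al., the algorithm of Ren et al. starts with all facilities open and slowly raises their price. Its solution shrinks by at most one center per step, so on the way to size $k$ it passes through a good solution of every larger size. This walk uses $n^{O(\varepsilon^{-1}\log n)}$ prices, and the analysis does not limit how many centers are replaced between one size and the next. We ask how many replacements are really necessary. In other words, how short can a path through near-optimal solutions of all sizes be?

The case of no replacements is the incremental problem of Mettu and Plaxton (2003), in which the solutions are nested. Nesting costs a constant factor. For metric $k$-median, the ratio $7.657$ is attainable and no ratio below $2.01$ is, even with unlimited computation (Chrobak and Hurand, 2011). A $\rho$-approximation algorithm yields nested solutions with ratio $8\rho$ (Chrobak et al., 2008; Lin et al., 2010).

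At the other extreme, one can recompute the solution whenever the optimum has dropped by a factor $1+\varepsilon$. This takes $O(K+K\varepsilon^{-1}\log(\mathrm{OPT}_1/\mathrm{OPT}_K))$ openings, a bound that can be as weak as the trivial $O(K^2)$. We know of no better earlier bound for the ratio $1+\varepsilon$.

Changes of centers, known as recourse, have been studied when $k$ is fixed and the data changes (Lattanzi and Vassilvitskii, 2017; Fichtenberger et al., 2021; Bhattacharya et al., 2024; Chan et al., 2025; Fan, 2026). We borrow from Fichtenberger et al. the notion of a well-separated pair, together with the principle that many unpaired centers imply many removable ones. Chan et al. used these ideas with a $1+\varepsilon$ loss.

The main contribution of this paper is the optimal trade-off between accuracy and recourse as $k$ varies. Theorem 1 shows that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ openings per step, on average, reduce the constant-factor cost of nesting to $1+\varepsilon$. The proof sweeps from large $k$ to small $k$, so that the errors form a geometric series and the recourse telescopes. Theorem 2 gives a matching lower bound for all $K$ and $\varepsilon$, using instances in which the parity of $k$ dictates the positions of a constant fraction of the centers.

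### 1.1 Organization

Section 2 fixes the notation. Section 3 describes an exchange step between two solutions. Section 4 gives the algorithm and the upper bound, and Section 5 gives the lower bounds. Section 6 discusses what remains open.

## 2. Preliminaries

An instance consists of $n$ clients $\mathcal D$ and a set $\mathcal F$ of allowed centers in a metric space with distance $d$, together with penalties $p_j\in(0,\infty]$. Several clients may share a location. For a finite set $S\subseteq\mathcal F$, put
$$c_j(S)=\min\{d^2(j,S),\,p_j\},\qquad \mathrm{cost}(S)=\sum_{j\in\mathcal D}c_j(S).$$
Let $\mathrm{OPT}_k$ be the least cost of a set of at most $k$ centers. Note that $\mathrm{OPT}_k=\mathrm{OPT}_n$ for $k\ge n$.

The $k$-means problem with penalties is the case $\mathcal F=\mathbb R^\ell$. In its discrete version, $\mathcal F$ is a finite subset of $\mathbb R^\ell$. Infinite penalties give ordinary $k$-means. Since $\sqrt d$ is a metric whenever $d$ is, the definition also includes $k$-median, with or without penalties.

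**Definition 1.** A *chain* is a sequence $\mathrm{CS}_1,\mathrm{CS}_2,\dots$ of subsets of $\mathcal F$ with $|\mathrm{CS}_k|\le k$. It is *$\rho$-approximate* if $\mathrm{cost}(\mathrm{CS}_k)\le\rho\,\mathrm{OPT}_k$ for every $k$. With $\mathrm{CS}_0=\emptyset$, its *recourse* up to $K$ is
$$\mathrm{Rec}(K)=\sum_{k=1}^K|\mathrm{CS}_k\setminus \mathrm{CS}_{k-1}|.$$

A center that is reopened is counted again. The number of closings is at most the number of openings.

We use two elementary facts. First, for $\gamma\ge1$,
$$d(j,S)\le\gamma\, d(j,S')\quad\Longrightarrow\quad c_j(S)\le\gamma^2c_j(S').\tag{1}$$
Second, for $x_1,\dots,x_t\in\mathbb R^\ell$,
$$\min_{c\in\mathbb R^\ell}\sum_{i=1}^t\|x_i-c\|^2=\frac1t\sum_{i<i'}\|x_i-x_{i'}\|^2.\tag{2}$$

## 3. The Exchange Step and Its Main Properties

Fix $0<\eta\le1/3$ and nonempty finite sets $A,B\subseteq\mathcal F$. For $a\in A$ and $b\in B$, let $r(a,b)$ be the distance from $\{a,b\}$ to $(A\setminus\{a\})\cup(B\setminus\{b\})$. The distance to an empty set is infinite. Call $(a,b)$ a *pair* if
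$$d(a,b)\le\eta\, r(a,b).$$

Each center of $A$ has at most one partner. Indeed, if $(a,b)$ and $(a,b')$ were pairs with $b\ne b'$, then $d(a,b)\le\eta\, d(a,b')\le\eta^2d(a,b)$, which forces $b=a=b'$. The same holds for $B$.

> **Algorithm 1** EX$(A,B)$
>
> 1. Find all pairs.
> 2. Form $A'$ from $A$, and $B'$ from $B$, by replacing every paired center by its partner.
> 3. Return $(A',B')$.

The exchange may make one of the two solutions worse. However, the other one then improves by almost as much.

**Lemma 1.** $\mathrm{cost}(A')+\mathrm{cost}(B')\le(1+9\eta)\big(\mathrm{cost}(A)+\mathrm{cost}(B)\big)$.

*Proof.* Fix a client $j$.

Case 1: some pair $(a,b)$ has $d(j,\{a,b\})\le r/3$, where $r=r(a,b)$. Then $a$ and $b$ are both within $2r/3$ of $j$, and all other centers are at distance at least $2r/3$. Hence
$$d(j,A')\le d(j,b)=d(j,B),\qquad d(j,B')\le d(j,a)=d(j,A),$$
and $c_j(A')+c_j(B')\le c_j(A)+c_j(B)$.

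Case 2: there is no such pair. Then every pair satisfies $d(a,b)\le3\eta\, d(j,\{a,b\})$. Hence $d(j,A')\le(1+3\eta)d(j,A)$ and $d(j,B')\le(1+3\eta)d(j,B)$. Now apply (1), noting that $(1+3\eta)^2\le1+9\eta$.

Summing over the clients proves the lemma. □

The next lemma is a form of the removal principle of Fichtenberger et al. (2021). We prove it client by client, so that it allows arbitrary penalties.

**Lemma 2.** *If $u$ centers of $A$ are unpaired, then there is a nonempty set $T\subseteq\mathcal F$ with*
$$|T|\le\max\{|A|,|B|\}-\frac u6,\qquad \mathrm{cost}(T)\le\frac{25}{\eta^2}\big(\mathrm{cost}(A)+\mathrm{cost}(B)\big).$$

*Proof.* Call $a\in A$ *loose* if $d(a,A\setminus\{a\})\le(2/\eta)\,d(a,B)$. Define the loose centers of $B$ symmetrically.

Suppose that $a\in A$ is neither loose nor paired. Let $b$ be a nearest center of $B$, and put $\Delta=d(a,b)$. Every other center of $A$ is at distance more than $(2/\eta-1)\Delta\ge\Delta/\eta$ from $\{a,b\}$. In particular, $d(b,A)=\Delta$. Since $(a,b)$ is not a pair, some other center of $B$ is within $\Delta/\eta$ of $\{a,b\}$, and hence within $2\Delta/\eta$ of $b$. Thus $b$ is loose.

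Two such centers $a\ne a'$ cannot give the same $b$, since that would imply
$$d(a,a')\le d(a,b)+d(a',b)<\eta\, d(a,a').$$
Therefore $A$ and $B$ together have at least $u$ loose centers. One of the two sets, say $X$, has at least $u/2$. Call the other set $Y$.

Draw an arc from each loose center of $X$ to a nearest other center of $X$. A graph with all out-degrees at most one is 3-colorable. Hence some color class contains at least $u/6$ loose centers. Delete these loose centers from $X$ to obtain $T$. The head of every arc leaving a deleted center remains in $T$, so $T$ is nonempty.

If the center $x\in X$ nearest to a client $j$ was deleted, then
$$d(j,T)\le d(j,X)+\frac2\eta\, d(x,Y)\le\frac5\eta\max\{d(j,X),d(j,Y)\}.$$
The same bound is trivial if $x$ was kept. Apply (1) and sum over the clients. □

## 4. The Backward Sweep Algorithm and the Upper Bound

Suppose that for each $k=1,\dots,n$ we are given a nonempty solution with at most $k$ centers and cost $v_k\le\rho\,\mathrm{OPT}_k$. A solution for $k$ is also feasible for $k+1$, so we may assume $v_1\ge\dots\ge v_n$. For $0<\varepsilon\le1/2$, set
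$$\delta=\varepsilon^2/4,\qquad \eta=\delta/27.$$

> **Algorithm 2** Backward sweep
>
> 1. Set $k_1=1$. As long as possible, let $k_{i+1}$ be the least $k$ with $v_k<v_{k_i}/(1+\varepsilon)$. Let $k_t$ be the last value found. Put $V_i=v_{k_i}$, and let $O_i$ be the given solution for $k_i$.
> 2. Set $S_t=O_t$.
> 3. For $i=t-1,\dots,1$:
>    - Compute $(H,S_i)=\mathrm{EX}(S_{i+1},O_i)$.
>    - If $\mathrm{cost}(H)<\mathrm{cost}(O_{i+1})-\delta V_i$, set $O_{i+1}=H$ and return to Step 2.
> 4. Output $\mathrm{CS}_k=S_i$ for $k_i\le k<k_{i+1}$, where $k_{t+1}=\infty$.

Thus $S_i$ is obtained from $O_i$ by replacing each paired center with its partner in $S_{i+1}$. The numbers $k_i$, $v_k$ and $V_i$ never change. Throughout the algorithm,
$$|S_i|\le k_i,\qquad |O_i|\le k_i,\qquad \mathrm{cost}(O_i)\le V_i.$$
Step 1 ensures that
$$V_{i+1}<\frac{V_i}{1+\varepsilon}\quad(i<t),\qquad\quad v_k\ge\frac{V_i}{1+\varepsilon}\quad(k<k_{i+1},\ k\le n).\tag{3}$$
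Termination is proved in Section 4.3. In Sections 4.1 and 4.2, all sets refer to the final pass through Step 3.

### 4.1 Approximation ratio analysis

**Lemma 3.** *For every $i$, $\mathrm{cost}(S_i)\le\mathrm{cost}(O_i)+\varepsilon V_i$. Consequently the output chain is $(1+\varepsilon)^2\rho$-approximate.*

*Proof.* The claim is clear for $i=t$. Assume it for $i+1$. Then
$$\mathrm{cost}(S_{i+1})+\mathrm{cost}(O_i)\le3V_i.\tag{4}$$
The pass did not restart, so $\mathrm{cost}(H)\ge\mathrm{cost}(O_{i+1})-\delta V_i$. By Lemma 1,
$$\begin{aligned}
\mathrm{cost}(S_i)&\le\mathrm{cost}(O_i)+\mathrm{cost}(S_{i+1})-\mathrm{cost}(H)+27\eta V_i\\
&\le\mathrm{cost}(O_i)+\varepsilon V_{i+1}+2\delta V_i\\
&\le\mathrm{cost}(O_i)+\Big(\frac{\varepsilon}{1+\varepsilon}+\frac{\varepsilon^2}2\Big)V_i\\
&\le\mathrm{cost}(O_i)+\varepsilon V_i.
\end{aligned}$$
For $k_i\le k<k_{i+1}$ with $k\le n$, (3) now gives
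$$\mathrm{cost}(\mathrm{CS}_k)\le(1+\varepsilon)V_i\le(1+\varepsilon)^2v_k.$$
For $k>n$, neither the solution nor the optimum changes. □

### 4.2 Recourse analysis

Let $w$ be the least integer with $(1+\varepsilon)^{w-1}>75\rho/\eta^2$. Then $w=O(\varepsilon^{-1}\log(\rho/\varepsilon))$. Put $k_i=0$ for $i\le0$.

**Lemma 4.** *For $1\le i<t$, we have $|S_{i+1}\setminus S_i|\le6(k_{i+1}-k_{i+1-w})$. Consequently $\mathrm{Rec}(K)\le(6w+1)K$ for every $K$.*

*Proof.* Let $u$ be the number of unpaired centers of $S_{i+1}$ in the call $\mathrm{EX}(S_{i+1},O_i)$. Every paired center of $S_{i+1}$ belongs to $S_i$, so $|S_{i+1}\setminus S_i|\le u$. By Lemma 2 and (4), there is a nonempty set $T$ with
$$|T|\le k_{i+1}-u/6,\qquad v_{|T|}\le\rho\,\mathrm{cost}(T)\le75\rho V_i/\eta^2.$$

It suffices to show that $|T|\ge k_{i+1-w}$. This is clear if $i\le w$. If $i>w$ and $|T|<k_{i+1-w}$, then (3) and $V_i>0$ give
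$$v_{|T|}\ge\frac{V_{i-w}}{1+\varepsilon}\ge(1+\varepsilon)^{w-1}V_i>75\rho V_i/\eta^2,$$
a contradiction.

Now let $q$ be the largest index with $k_q\le K$. The sum of the bounds telescopes:
$$\mathrm{Rec}(K)\le1+6\sum_{i=1}^q(k_i-k_{i-w})=1+6\sum_{i=q-w+1}^qk_i\le1+6wK.\qquad\square$$

### 4.3 Algorithm running time analysis

A restart at index $i$ lowers $\mathrm{cost}(O_{i+1})$ by more than $\delta V_i$. This cost starts at $V_{i+1}<V_i$ and remains nonnegative. Hence there are at most $1/\delta$ restarts at each index, and $O(n/\varepsilon^2)$ passes in all. Each pass makes fewer than $n$ exchanges between sets of at most $n$ centers.

Every chain has $\mathrm{Rec}(K)\le K^2$. Running Algorithm 2 with $\varepsilon/3$ in place of $\varepsilon$ therefore gives the following result.

**Theorem 1.** *Let $\rho\ge1$ and $0<\varepsilon\le1/2$. Given $\rho$-approximate solutions for $k=1,\dots,n$, one can compute, in time polynomial in the input size and $1/\varepsilon$, a $(1+\varepsilon)\rho$-approximate chain such that*
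$$\mathrm{Rec}(K)=O\big(K\cdot\min\{K,\ \varepsilon^{-1}\log(\rho/\varepsilon)\}\big)\qquad\text{for all }K\ge1.$$
*The implied constant is absolute. In particular, every instance has a $(1+\varepsilon)$-approximate chain satisfying this bound with $\rho=1$.*

For fixed $\varepsilon$, the theorem yields chains with $\mathrm{Rec}(K)=O(K)$ and the following ratios.

| Problem | Ratio | Running time | Subroutine |
|---|---|---|---|
| $k$-means with penalties | $6.357+\varepsilon$ | quasi-polynomial | Ren et al. (2022) |
| Euclidean $k$-means | $3+\ln2+\varepsilon$ | polynomial | Anand et al. (2026) |
| Metric $k$-median | $1+2/e+\varepsilon$ | polynomial | OpenAI (2026) |

## 5. The Hard Instances and the Lower Bound

In this section, centers may be placed anywhere in $\mathbb R^\ell$ unless stated otherwise. The instance is built from two kinds of gadgets. *Triangles* use additional centers best two at a time, which leaves one center over when the additional budget is odd. In the *switch*, that one center changes the best positions of many other centers.

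We place the gadgets so far apart that no point is within distance $\sqrt{p_j}$ of clients $j$ from two different gadgets. Each center is then useful to at most one gadget, and the costs of the gadgets add.

### 5.1 The construction

A *triangle of price $\lambda$* is a continuous version of the standard star example in which $\mathrm{OPT}_k$ is not convex in $k$. Let $r^2=4\lambda/5$. Put one client with penalty $3r^2$ at each vertex of an equilateral triangle of circumradius $r$. Put six clients, each with penalty $r^2/12$, at its middle. Let $\tau(s)$ be the least cost of this gadget with at most $s$ centers.

**Lemma 5.** *The function $\tau(s)+\mu s$ is minimized*

- *at $s=0$ if $\mu\ge100\lambda$,*
- *at $s=1$ and $s=3$ if $\mu=\lambda$,*
- *at $s=4$ if $0<\mu\le\lambda/100$.*

*In each case, every other $s$ exceeds the minimum by at least $\mu/10$.*

*Proof.* Measure costs in units of $r^2$. We may treat the six middle clients alike. One center at the middle gives cost $3$, which is the penalty of a single vertex. So for $s\ge1$ we may assume that all vertices are served.

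If the middle is penalized, (2) gives the costs $7/2$, $2$ and $1/2$ for $s=1,2,3$. Suppose instead that the middle is served. One center then costs $3$. Two centers cost $3$, $6/7+3/2$ or $15/8$, according as the middle shares its center with zero, one or two vertices. Three centers cost at least $6/7$. Thus
$$\big(\tau(0),\dots,\tau(4)\big)=\big(\tfrac{19}2,\,3,\,\tfrac{15}8,\,\tfrac12,\,0\big)r^2=(7.6,\ 2.4,\ 1.5,\ 0.4,\ 0)\,\lambda,$$
and all the claims follow. □

Fix an integer $L\ge1$, and set
$$\lambda_g=100^{L+g},\qquad W=16\lambda_{L+1},\qquad N=W\lambda_L,\qquad M=LN,$$
$$\beta=\sqrt{1+1/W},\qquad \alpha_g=\lambda_{g-2}/M,\qquad \xi=1/(6M).$$
Note that $\alpha_1<\dots<\alpha_{L+2}\le1/W$. Take orthonormal vectors $e_0,e_1,\dots,e_M,f$. The *switch* has three kinds of clients.

- **Anchors.** For $i=1,\dots,M$, there are $W$ clients at $e_i$, each with penalty $1/16$. Their total penalty is $\lambda_{L+1}$.
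- **Probes.** For each $i$ and each *side* $\sigma\in\{-1,1\}$, there is one client at $e_i+\sigma\beta e_0$, with penalty $2$.
- **Hubs.** For $g=1,\dots,L+2$, there are $\lambda_g/\xi^2$ clients at $(-1)^g\beta e_0+\sqrt{\alpha_g}\,f$, each with penalty $\xi^2$. Their total penalty is $\lambda_g$.

Hub $g$ is at squared distance $1+\alpha_g$ from every probe on side $(-1)^g$.

The instance $J_L$ consists of the switch and, for each *level* $h=1,\dots,L$, of $N$ triangles of price $\lambda_h$. Its clients occupy $n_0=7M+L+2\le8M$ distinct locations.

The open balls of radius $1/4$ about the anchors and of radius $\xi$ about the hubs are pairwise disjoint. Given a solution, call an anchor or hub *occupied* if its ball contains a center. An unoccupied one pays its full penalty. For an occupied anchor $i$, choose a nearest center $e_i+y_i$ and call it the *satellite* of $i$. Let $Q_i$ be the total cost of anchor $i$ and its two probes.

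If satellite $i$ serves its probe on side $\sigma$, then by (2) this probe and the anchor together pay
$$W\|y_i\|^2+\|\sigma\beta e_0-y_i\|^2\ge\frac{W\beta^2}{W+1}=1,\tag{5}$$
with equality at $y_i=\sigma\beta e_0/(W+1)$. A satellite is of no use to the probes of other anchors, since it is at distance more than $\sqrt3-1/4>\sqrt2$ from them.

**Lemma 6.** *If $u$ anchors are unoccupied and the switch has $\nu$ centers other than satellites, then*
$$\sum_{i=1}^M Q_i\ge u\lambda_{L+1}+2M-2\nu.$$

*Proof.* Probes on the same side are at mutual squared distance $2$. By (2), any $t$ of them have total squared distance at least $t-1$ to any point $c$. Summing over all probes $x$ on both sides, we get
$$\sum_x\max\{0,\,1-\|x-c\|^2\}\le2.$$
Hence the probes that are not served by their own satellites pay at least $1$ each, apart from a total deficit of at most $2\nu$.

If a satellite serves exactly one of its probes, apply (5). If it serves both, they pay at least $2\beta^2\ge2$ together. Adding the penalties of the unoccupied anchors proves the bound. □

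### 5.2 Analysis of near-optimal solutions

Fix a level $h$ and an integer $0\le z\le2N$. Consider the budget
$$k(h,z)=M+(L+2-h)+4N(L-h)+N+z.$$
These budgets are all distinct and are at most $n_0$. Write $\lambda=\lambda_h$, and define
$$g^*=\begin{cases}h,&z\text{ odd},\\ h+1,&z\text{ even},\end{cases}\qquad\qquad \sigma^*=(-1)^{g^*+1}.$$
The *reference solution* uses exactly $k(h,z)$ centers, placed as follows:

- four in each triangle above level $h$, and none in the triangles below it;
- three in each of $\lfloor z/2\rfloor$ triangles of level $h$, and one in each of the others, all placed optimally;
- one at each hub $g\ge g^*$;
- one at $e_i+\sigma^*\beta e_0/(W+1)$ for each $i$.

Let $Z^*$ be the cost of the triangles and hubs in this solution. The satellites can serve the probes on side $\sigma^*$, and hub $g^*$ can serve the other side. So the reference solution costs at most
$$C^*=Z^*+2M+M\alpha_{g^*}.$$
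We have $Z^*\le2.4N\lambda+7.6N\lambda/99+2\lambda$. Also $2M\le N\lambda/100$ and $M\alpha_{g^*}\le\lambda/100$. Hence
$$C^*\le3N\lambda.\tag{6}$$

**Lemma 7.** *Suppose that $|S|\le k(h,z)$ and $\mathrm{cost}(S)\le C^*+\lambda/1000$. Then the ball of each anchor contains exactly one center of $S$, and at least $8M/9$ satellites satisfy $\sigma^*\langle y_i,e_0\rangle>0$.*

*Proof.* We first determine how $S$ distributes its centers. Let $s_G$ be the number of centers in triangle $G$. Let $Z$ be $\sum_G\tau_G(s_G)$ plus the penalties of the unoccupied anchors and hubs. Let $x\ge0$ be the budget that remains after subtracting $\sum_Gs_G$ and one center for each occupied anchor or hub. By Lemma 6,
$$\mathrm{cost}(S)\ge Z+2M-2(L+2+x).\tag{7}$$

The quantity $Z+\lambda k(h,z)$ is the sum of the following terms:

- $\tau_G(s_G)+\lambda s_G$ for each triangle;
- for each anchor or hub, $\lambda$ if it is occupied and its total penalty otherwise;
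- $\lambda x$.

The reference solution minimizes every term separately, and its sum is $Z^*+\lambda k(h,z)$. By Lemma 5 and the choice of penalties, a term of the first two kinds that is not minimal exceeds its minimum by at least $\lambda/10$. So if any term for $S$ is not minimal, then $Z-2x\ge Z^*+\lambda/10$. Since $2(L+2)\le\lambda/100$, (7) would then give
$$\mathrm{cost}(S)\ge C^*+\lambda/10-2\lambda/100,$$
contrary to the hypothesis.

Thus all terms are minimal, $x=0$ and $Z=Z^*$. All anchors and all hubs above $h$ are occupied, and no hub below $h$ is. The triangles above level $h$ have four centers, those below it have none, and those of level $h$ have one or three. Counting centers shows that hub $h$ is occupied exactly when $z$ is odd. The occupied hubs are therefore those with $g\ge g^*$. The switch has one center in each occupied ball and no other center.

We now locate the satellites. Put $\alpha(-\sigma^*)=\alpha_{g^*}$ and $\alpha(\sigma^*)=\alpha_{g^*+1}$. These are the values of the lowest occupied hubs on the two sides. A hub on the opposite side is too far away to serve a probe. So a probe on side $\sigma$ that is not served by its own satellite pays at least
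$$\big(\sqrt{1+\alpha(\sigma)}-\xi\big)^2\ge1+\alpha(\sigma)-3\xi.$$
If $\sigma\langle y_i,e_0\rangle\le0$, this lower bound also holds when the probe is served by satellite $i$, because it then pays at least $\beta^2\ge1+\alpha(\sigma)$. The other probe and the anchor together pay at least $1-3\xi$, by (5) or by the last display. Hence
$$\sigma\langle y_i,e_0\rangle\le0\quad\Longrightarrow\quad Q_i\ge2+\alpha(\sigma)-6\xi.$$

The condition holds for at least one side, so $Q_i\ge2+\alpha_{g^*}-6\xi$ for every $i$. If it holds for $\sigma=\sigma^*$, the bound rises by
$$\alpha_{g^*+1}-\alpha_{g^*}\ge\alpha_{h+1}-\alpha_h=0.0099\,\lambda/M.$$
If this happens for $m$ satellites, then
$$\mathrm{cost}(S)\ge Z^*+\sum_iQ_i\ge C^*-1+0.0099\,\lambda m/M.$$
Since $\lambda\ge10^4$, the hypothesis gives $0.0099\,m/M\le0.0011$. Thus $m\le M/9$. □

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $K\ge1$ and $0<\varepsilon\le1/2$, there is a Euclidean instance of the $k$-means problem with penalties in which every $(1+\varepsilon)$-approximate chain has*
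$$\mathrm{Rec}(K)\ge c\,K\cdot\min\{K,\ \varepsilon^{-1}\log\varepsilon^{-1}\}.$$
*This holds both for $\mathcal F=\mathbb R^\ell$ and for the discrete problem.*

*Proof.* First consider solutions of $J_L$ that satisfy the hypothesis of Lemma 7 at every budget $k(h,z)$. When $z$ increases by one, $\sigma^*$ changes sign. At least $7M/9\ge M/2$ anchors then have a different center in their ball. There are $2NL=2M$ such steps, so at least $M^2$ centers are opened.

Next we repeat $J_L$ at different scales. Assume $\varepsilon\le1/(4000N)$. Let $\kappa>0$ be the least cost of $J_L$ with $n_0-1$ centers. Take $R$ distant copies of $J_L$. In copy $q$, multiply lengths by $\theta^q$ and penalties by $\theta^{2q}$. Choose $\theta\in(0,1)$ so small that, for every $q$, the total penalty of the copies after $q$ is at most $\theta^{2q}\min\{1,\kappa/3\}$.

Consider a $(1+\varepsilon)$-approximate solution for the budget $(q-1)n_0+k(h,z)$. If $q>1$, serving the first $q-1$ copies at cost zero shows that the optimum is at most $\theta^{2(q-1)}\kappa/3$. The solution must therefore put at least $n_0$ centers in each of those copies. This leaves at most $k(h,z)$ centers for copy $q$.

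Using the reference solution in copy $q$ shows that the optimum is also at most $\theta^{2q}(C^*+1)$. By (6), the rescaled cost of our solution in copy $q$ is at most
$$(1+\varepsilon)(C^*+1)\le C^*+\frac{3\lambda_h}{4000}+2\le C^*+\frac{\lambda_h}{1000}.$$
So Lemma 7 applies in every copy, and
$$\mathrm{Rec}(Rn_0)\ge RM^2.\tag{8}$$

Finally, choose the largest $L$ for which $N\le1/(4000\varepsilon)$ and $8M\le K$. Recall that $N=16\cdot100^{4L+1}$ and $M=LN$. Both grow by a bounded factor when $L$ increases by one, and $L=\Theta(\log N)$. Maximality therefore gives
$$M=\Omega\big(\min\{K,\ \varepsilon^{-1}\log\varepsilon^{-1}\}\big).$$
With $R=\lfloor K/(8M)\rfloor$, (8) yields $\mathrm{Rec}(K)\ge KM/16$.

If no $L\ge1$ qualifies, the minimum in the statement is bounded by a constant. Any $K$ distinct clients then suffice, since $\mathrm{OPT}_K=0$ forces $\mathrm{Rec}(K)\ge K$.

For the discrete problem, let $\mathcal F$ consist of the client locations and the centers of the reference solutions. All upper bounds on the optimum used above remain valid, so the same proof applies. □

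### 5.3 The need for averaging

Theorem 1 bounds the average number of changes per step. A standard grid instance shows that the changes in an individual step cannot be bounded by a function of $\varepsilon$.

**Proposition 1.** *For every $m\ge1$ there is a discrete Euclidean instance in which every chain with ratio less than $1.1$ closes more than $m/4$ centers in a single step, at some budget $k\le2m$.*

*Proof.* Let $\mathcal F$ consist of orthonormal vectors $e_1,\dots,e_m,f_1,\dots,f_{2m}$. Put one client with penalty $3$ at each point $e_i+f_j$. Put $m$ clients with penalty $1/2$ at each $f_j$. A solution that opens a fraction $x$ of the $e_i$ and a fraction $y$ of the $f_j$ has cost
$$1+(5/2-2x)(1-y)$$
in units of $2m^2$.

Write the budget as $k=(2-z)m$ with $0\le z\le1$. Feasibility means $1-y\ge(z+x)/2$. Taking $x=1$ shows that the optimum is at most $(5+z)/4$. At $z=0$, taking $y=1$ shows that it equals $1$.

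Each of the following situations forces a ratio of at least $1.1$:

- If $1/2\le x\le3/4$, the cost is at least $11/8+z/2$.
- If $z=1$ and $x\le1/2$, the cost is at least $7/4$.
- If $z=0$ and $x\ge3/4$, the cost is at least $19/16$.

Between $k=m$ and $k=2m$, the fraction $x$ must therefore jump from above $3/4$ to below $1/2$ in one step. □

## 6. Discussion

We have determined, up to an absolute constant, the worst-case recourse needed to stay within $1+\varepsilon$ of the optimum for every number of centers. For $K$ up to about $\varepsilon^{-1}\log\varepsilon^{-1}$, recomputing the solution at each step is essentially the best one can do. Beyond that point, the recourse grows only linearly in $K$.

Theorem 2 uses non-uniform penalties and a dimension that grows with $1/\varepsilon$. We have not determined the optimal dependence on $\varepsilon$ in the plane, or for continuous $k$-means without penalties. Theorem 2 also concerns only ratios close to $1$. The best recourse at larger ratios remains open, as does the smallest ratio that allows a bounded number of changes at every step as $k$ grows. Proposition 1 shows that the latter is at least $1.1$ for the discrete problem.
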